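# A Short Proof of Variance Reduction with Safety Constraint for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can often be evaluated more accurately by executing a different policy, but that policy may be less safe. Chen, Liu and Zhang (2025) construct a behavior policy whose importance sampling estimate is unbiased and has at most the on-policy variance, and whose expected cost is at most $1+\epsilon$ times that of the target policy. Their proof combines an induction for unbiasedness, a Bellman recursion for the variance, and a convexity analysis. We prove the same theorem, for the same policy and under the same assumptions, with one bandit lemma and one induction. The induction carries the relation "same mean and no larger variance", which is preserved by adding a reward and by drawing a random state. The proof is self-contained and uses neither the variance recursion nor convexity.

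## 1 Introduction

In reinforcement learning (RL), *policy evaluation* is the task of estimating the expected return of a target policy. The usual estimate averages returns obtained by running that policy. Importance sampling allows the data to come from a separate behavior policy, and a good choice lowers the variance (Hanna et al., 2017; Liu and Zhang, 2024). However, the most informative actions may also be dangerous.

Chen et al. (2025) therefore build the behavior policy backward in time, solving a cost-constrained minimization problem at each state. Their main result, Theorem 3, says that this policy is no worse than on-policy sampling in variance and stays within the cost budget.

This paper gives a shorter proof of that result. It has three parts:

1. We state the one-step problem for bandits with *random* payoffs, so that the whole remaining estimator can serve as the payoff.
2. We compare estimators by a relation that passes through rewards and transitions without computation. A single induction then gives existence, unbiasedness, variance reduction and safety, at every state and time.
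3. We compare the two proofs and identify three steps of the original that need repair. The new proof supplies or avoids each of them.

## 2 Related Work

**Safe RL.** The theorem and the behavior policy studied here are due to Chen et al. (2025). So are the ideas of treating each time step as a bandit and of using the target policy as a feasible competitor. We know of no other proof of their theorem. Mukherjee et al. (2024) study a different formulation of safe data collection, in which cumulative cost is measured against a default policy. Improving on a feasible base policy one step at a time is a classical pattern, found for example in constrained rollout (Bertsekas, 2005). *Our induction follows this pattern, but compares distributions of estimators rather than expected costs.*

**Variance Reduction.** Liu and Zhang (2024) treat the unconstrained problem. They prove the unbiasedness lemma and the variance recursion that Chen et al. use, building on a relaxed support condition for importance sampling (Owen, 2013). The extended version of their paper still argues through this recursion, and Goodall et al. (2025) use a variance Bellman operator in the discounted setting. *Our proof does not pass through a recursion for the variance.*

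Its ingredients are standard. Recursions for the moments of the return appear in Sobel (1982) and Tamar et al. (2016). Dupuis and Wang (2005) treat the choice of an importance sampler as a control problem. Writing the return recursion as an equality in law is the viewpoint of distributional RL (Bellemare et al., 2017). Our relation is the convex order tested only on convex quadratics, and closure of such orders under mixtures is well known (Shaked and Shanthikumar, 2007). *Our contribution is the short proof that these ideas give when combined.*

## 3 Background

A constrained Markov decision process has finite state and action sets $\mathcal S$ and $\mathcal A$, a reward $r:\mathcal S\times\mathcal A\to\mathbb R$, a cost $c:\mathcal S\times\mathcal A\to[0,\infty)$, transitions $p(\cdot|s,a)$, an initial distribution $p_0$ and a horizon $T$. A policy $\mu=(\mu_0,\dots,\mu_{T-1})$ draws $A_t\sim\mu_t(\cdot|S_t)$, after which $S_{t+1}\sim p(\cdot|S_t,A_t)$.

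We write $v_{\mu,t}(s)$ for the expected total reward from time $t$ onward given $S_t=s$, and $q_{\mu,t}(s,a)$ for the same quantity when the first action is $a$. The corresponding functions for the cost are $v^c_{\mu,t}$ and $q^c_{\mu,t}$. State values at time $T$ are zero. Averaging $v_{\mu,0}$ and $v^c_{\mu,0}$ over $p_0$ gives $J(\mu)$ and $J^c(\mu)$.

Fix a target policy $\pi$. When $\mu$ is run from $S_t=s$, the per-decision importance sampling estimator (Precup et al., 2000) is

$$
X^\mu_t(s)\doteq\sum_{j=t}^{T-1}\Big(\prod_{i=t}^{j}\frac{\pi_i(A_i|S_i)}{\mu_i(A_i|S_i)}\Big)\,r(S_j,A_j),\qquad X^\mu_T(s)\doteq0 .
$$

Chen et al. denote it by $G^{\mathrm{PDIS}}$. The on-policy return is $G_t(s)\doteq X^\pi_t(s)$. A random argument, as in $X^\mu_t(S)$, means that we first draw $S$ and then run the policy from it. By the Markov property, we have the equality in law

$$
X^\mu_t(s)\overset{d}{=}\frac{\pi_t(A|s)}{\mu_t(A|s)}\Big(r(s,A)+X^\mu_{t+1}(S')\Big),\qquad A\sim\mu_t(\cdot|s),\quad S'\sim p(\cdot|s,A). \tag{1}
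$$

All random variables in this paper take finitely many values.

## 4 Constrained Variance Reduction for Bandits

Write $X\preceq Y$ if

$$
\mathbb E[X]=\mathbb E[Y]\quad\text{and}\quad\mathbb V(X)\le\mathbb V(Y).
$$

Since the means agree, the second condition is equivalent to $\mathbb E[X^2]\le\mathbb E[Y^2]$. The relation is transitive. For constants $b_i$ and an independent random index $I$, it also satisfies

$$
X_i\preceq Y_i\ \text{ for all } i\quad\Longrightarrow\quad b_I+X_I\preceq b_I+Y_I. \tag{2}
$$

Indeed, adding $b_i$ shifts both means equally and changes neither variance. Mixing over $i$ then averages the first and second moments.

Now consider a bandit with target distribution $\pi$ and cost threshold $\delta$. Action $a$ has cost $k(a)$ and a random payoff $Y_a$, with mean $q(a)$ and second moment $u(a)$. We choose a distribution $m$ on $\mathcal A$ by solving

$$
\begin{aligned}
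\min_m\quad&F(m)\doteq\sum_{a:\,m(a)>0}\frac{\pi(a)^2u(a)}{m(a)}\\
\text{s.t.}\quad&m(a)=0\Rightarrow\pi(a)q(a)=0\ \text{ for all }a,\qquad\sum_am(a)k(a)\le\delta.
\end{aligned}\tag{3}
$$

**Lemma 1.** *Suppose $\sum_a\pi(a)k(a)\le\delta$. Then (3) has a minimizer, and every minimizer $m$ satisfies*

$$
\frac{\pi(A)}{m(A)}\,Y_A\ \preceq\ Y_B,\qquad A\sim m,\quad B\sim\pi .
$$

*Proof.* For any feasible $m$, the left side has mean $\sum_{a:\,m(a)>0}\pi(a)q(a)=\sum_a\pi(a)q(a)$ and second moment $F(m)$. The right side has the same mean and second moment $F(\pi)$. Since $\pi$ is feasible, a minimizer has $F(m)\le F(\pi)$, which proves the comparison.

For existence, take a feasible minimizing sequence and pass to a convergent subsequence $m_n\to m$ in the simplex. The cost constraint holds in the limit. If $\pi(a)q(a)\ne0$, then $u(a)\ge q(a)^2>0$, so boundedness of $F(m_n)$ forces $m(a)>0$. Thus $m$ is feasible. Discarding from $F(m_n)$ the nonnegative terms with $m(a)=0$ gives $F(m)\le\lim_nF(m_n)$. ∎

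## 5 Constrained Variance Reduction for Sequential Reinforcement Learning

We recall the construction of Chen et al. Fix $\epsilon\ge0$ and proceed through $t=T-1,\dots,0$. Once $\mu^*_{t+1},\dots,\mu^*_{T-1}$ are chosen, their *extended reward* is

$$
\tilde r_t(s,a)\doteq q_{\pi,t}(s,a)^2+\mathbb V\big(v_{\pi,t+1}(S')\big)+\mathbb E\Big[\mathbb V\big(X^{\mu^*}_{t+1}(S')\,\big|\,S'\big)\Big], \tag{4}
$$

where $S'\sim p(\cdot|s,a)$. At $t=T-1$ this equals $r(s,a)^2$. For each $s$, the distribution $\mu^*_t(\cdot|s)$ is a minimizer of (3) with target $\pi_t(\cdot|s)$ and

$$
q=q_{\pi,t}(s,\cdot),\qquad u=\tilde r_t(s,\cdot),\qquad k=q^c_{\mu^*,t}(s,\cdot),\qquad\delta=(1+\epsilon)\,v^c_{\pi,t}(s). \tag{5}
$$

These data involve $\mu^*$ only at times after $t$. In the notation of Chen et al., the objective is $\mathbb E_{a\sim\mu_t}[\rho_t^2\tilde r_t(s,a)]$ and the support condition is $\mu_t\in\Lambda$.

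**Theorem 1** (Chen et al., 2025). *Let $\epsilon\ge0$. However ties are broken, every problem in the construction has a minimizer, and for all $t$ and $s$,*

$$
X^{\mu^*}_t(s)\preceq G_t(s)\qquad\text{and}\qquad v^c_{\mu^*,t}(s)\le(1+\epsilon)\,v^c_{\pi,t}(s). \tag{6}
$$

*Consequently, for $S_0\sim p_0$,*

$$
\mathbb E\big[X^{\mu^*}_0(S_0)\big]=J(\pi),\qquad\mathbb V\big(X^{\mu^*}_0(S_0)\big)\le\mathbb V\big(G_0(S_0)\big),\qquad J^c(\mu^*)\le(1+\epsilon)J^c(\pi). \tag{7}
$$

Appendix A.1 gives the proof. The idea is that $\tilde r_t(s,a)$ is the second moment of the payoff "take $a$, then continue with the estimator already built". Lemma 1 replaces the first step of $\mu^*$ by that of $\pi$, and (2) replaces the continuation.

Statement (7) contains Theorem 3 of Chen et al., and (6) contains their statewise Theorem 2.

## 6 Computing the Behavior Policy

Reading $\tilde r$ as a second moment also gives the recursion used in the learning algorithm of Chen et al. (their Lemma 5). It is not needed for Theorem 1.

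**Lemma 2.** *For $t\le T-2$ and all $s,a$,*

$$
\tilde r_t(s,a)=2q_{\pi,t}(s,a)r(s,a)-r(s,a)^2+\sum_{s'}p(s'|s,a)\sum_{a':\,\mu^*_{t+1}(a'|s')>0}\frac{\pi_{t+1}(a'|s')^2}{\mu^*_{t+1}(a'|s')}\,\tilde r_{t+1}(s',a').
$$

Appendix A.2 obtains this by expanding a square.

The proof of Theorem 1 uses minimality only through $F(m)\le F(\pi)$. Hence (6) and (7) remain true if a solver stops at any feasible point satisfying this inequality, provided that (5) is computed exactly from the policies actually chosen.

## 7 Comparison with the Original Proof

| Step | Chen et al. (2025) | This paper |
|---|---|---|
| Unbiasedness | Separate induction (their Lemmas 1 and 4) | Part of $\preceq$ |
| Variance recursion for all $\mu\in\Lambda$ | Their Lemma 6 | Not used |
| Law of total variance | Four uses | One use, to read definition (4) |
| Existence of $\mu^*$ | Convexity analysis (their Theorem 1) | A minimizing sequence |
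| Random initial state | Separate variance calculation | Rule (2) again |

*Table 1: The steps of the two proofs.*

Three steps of the original argument need repair, although its main theorem is correct.

**Feasibility.** Their Appendix A.4 identifies $(1+\epsilon)v^c_{\mu,t}(s)$ with the threshold, which is defined through $v^c_{\pi,t}(s)$. One must show that $\pi_t$ remains feasible after the later policies have changed. Inequality (9) below does this, using $c\ge0$.

**Variance comparison.** The last step of their Appendix A.5 equates $\mathbb E_{a\sim\pi_t}[\tilde r_t(s,a)]-v_{\pi,t}(s)^2$ with the on-policy variance. Because $\tilde r$ is built from $\mu^*$, only an inequality holds (Appendix B.1). That inequality is the second comparison in (10).

**Convexity.** Their Theorem 1 asserts that each stepwise problem is convex. This is true for nonnegative rewards but can fail for signed rewards (Appendix B.2). Lemma 1 gives a minimizer in both cases.

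## 8 Conclusion

The theorem of Chen, Liu and Zhang is a policy improvement statement for the relation $\preceq$. At each step the target policy remains feasible, so the minimizer does at least as well. Rule (2) carries this comparison back to the initial state.

## A Proofs

### A.1 Proof of Theorem 1

We prove existence and (6) by backward induction. At time $T$, every quantity in (6) is zero. Suppose that $\mu^*$ is defined after time $t$ and that (6) holds at time $t+1$. Fix $s$, and give action $a$ the payoff

$$
Y_a\doteq r(s,a)+X^{\mu^*}_{t+1}(S'),\qquad S'\sim p(\cdot|s,a).
$$

By hypothesis, $\mathbb E[Y_a\mid S']=r(s,a)+v_{\pi,t+1}(S')$. So the last two terms of (4) add up to $\mathbb V(Y_a)$ by the law of total variance, and

$$
\mathbb E[Y_a]=q_{\pi,t}(s,a),\qquad\mathbb E[Y_a^2]=\tilde r_t(s,a). \tag{8}
$$

The cost hypothesis and $c\ge0$ give

$$
q^c_{\mu^*,t}(s,a)\le c(s,a)+(1+\epsilon)\,\mathbb E\big[v^c_{\pi,t+1}(S')\big]\le(1+\epsilon)\,q^c_{\pi,t}(s,a). \tag{9}
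$$

Averaging (9) over $a\sim\pi_t(\cdot|s)$ verifies the hypothesis of Lemma 1 for the data (5). Thus a minimizer $\mu^*_t(\cdot|s)$ exists, and its cost constraint is exactly the second part of (6). For the first part, take $A\sim\mu^*_t(\cdot|s)$, $B\sim\pi_t(\cdot|s)$ and $S'\sim p(\cdot|s,B)$. Then

$$
X^{\mu^*}_t(s)\ \overset d=\ \frac{\pi_t(A|s)}{\mu^*_t(A|s)}\,Y_A\ \preceq\ Y_B\ \preceq\ r(s,B)+G_{t+1}(S')\ \overset d=\ G_t(s). \tag{10}
$$

Both equalities are (1). The first comparison is Lemma 1. The second is the induction hypothesis together with (2), with index $(B,S')$. This completes the induction.

Finally, (7) follows from (6) at $t=0$, by applying (2) with index $S_0$ and averaging the cost bound over $p_0$. ∎

### A.2 Proof of Lemma 2

Abbreviate $r=r(s,a)$ and $q=q_{\pi,t}(s,a)$. By (8),

$$
\tilde r_t(s,a)=\mathbb E\big[(r+X^{\mu^*}_{t+1}(S'))^2\big]=r^2+2r(q-r)+\sum_{s'}p(s'|s,a)\,\mathbb E\big[X^{\mu^*}_{t+1}(s')^2\big].
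$$

By (1) and (8) at time $t+1$, the last expectation is the inner sum in the lemma. ∎

## B Examples

These examples support Section 7 and play no part in the proof. In both, $T=2$, $c=0$, and $\pi$ is uniform on two actions $a$ and $b$.

### B.1 The Variance Comparison Can Be Strict

Take a single state $s$, in which $a$ pays $1$ and $b$ pays $3$. Then $\mu^*_1=(1/4,3/4)$, which makes the last-step estimator identically $2$. Hence $\tilde r_0(s,\cdot)=(9,25)$ and $v_{\pi,0}(s)=4$. It follows that $\mathbb E_{\pi_0}[\tilde r_0]-v_{\pi,0}(s)^2=1$, whereas $\mathbb V(G_0(s))=2$.

### B.2 The Stepwise Problem Need Not Be Convex

Take states $s,s_+,s_-$ with rewards $0,1,-1$ respectively, whatever the action. From $s$, action $a$ leads to $s_+$, and action $b$ leads to $s_+$ or $s_-$ with equal probability. By (6), the last-step estimators have zero variance. So $q_{\pi,0}(s,\cdot)=(1,0)$ and $\tilde r_0(s,\cdot)=(1,1)$.

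Every $x=m(b)\in[0,1)$ is feasible. The objective is $\frac14$ at $x=0$ and $\frac1{4(1-x)}+\frac1{4x}$ for $x>0$. Its values at $x=0,\frac14,\frac12$ are $\frac14,\frac43,1$, which violates convexity.

This cannot happen when $r\ge0$. In that case $Y_a\ge0$, so $q(a)=0$ implies $u(a)=0$. The feasible set is convex, and on it each term of $F$ is either identically zero or a positive constant divided by a positive coordinate $m(a)$. Hence $F$ is convex.
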